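\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\x}{\bm x}
\newcommand{\X}{\bm X}

\title{Dimension-Free Error Rates for Array Metropolis-within-Gibbs on Dependent Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

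\begin{document}
\maketitle

\begin{abstract}
Array-RQMC couples $N$ copies of a Markov chain by sorting them and matching them to a scrambled net. For Metropolis-within-Gibbs, a dimension-independent error exponent has been known only for product targets, where the mean squared error at a fixed horizon is $\mathcal O(N^{-4/3})$. We study dependent targets on $[0,1]^p$ with weak bilinear interactions along a graph of bounded degree, and additive marginal tests of bounded variation.

We first replace sorting by balanced random draws. For every $\eps>0$ and all interactions below a threshold independent of $p$, the average over $L$ sweeps has sampling mean squared error $\mathcal O(N^{-2+\eps}L^{-1})$, uniformly in the dimension and the horizon. Every chain is an exact Metropolis chain, and Gaussian random-walk proposals are allowed. A coordinate update needs at most $N$ acceptance probabilities and $\mathcal O(N^{1+\eps})$ other operations. The exponent $2$ cannot be exceeded.

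We then prove that sorting has no dimension-independent exponent above $1$. On a $d$-dimensional lattice, the best worst-case error that any ordering attains with scrambled nets is $(NL)^{-1}\exp\{-\Theta((\log N)^{1/(d+1)})\}$, however weak the dependence.
\end{abstract}

\section{Introduction}

A distribution $\Pi$ with many coordinates is often explored one coordinate at a time by the Metropolis-within-Gibbs (MWG) algorithm. Averaging a test function over $N$ independent chains and $L$ sweeps gives a sampling mean squared error (MSE) of order $(NL)^{-1}$. For integrands of bounded variation, randomized quasi-Monte Carlo (RQMC) replaces $N^{-1}$ by almost $N^{-2}$. One would like to couple $N$ exact MWG chains so that they achieve the same rate. There are two obstacles. Every update contains an accept--reject discontinuity, and the number $p$ of coordinates is large, with none less important than the others.

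One line of work changes the inputs along a single trajectory \citep{owen2005,chen2011}. Another, Array-RQMC, sorts a population of chains at each step and assigns the points of a fresh RQMC set by rank \citep{lecuyer2008,lecuyer2018}. Its variance is $\mathcal O(N^{-3/2})$ for certain scalar chains \citep{lecuyer2008} and $o(N^{-1})$ under Hilbert sorting \citep{gerber2015}; see \citet{ho2026} for a recent account. For a related sequential method, \citet{li2022} obtain the exponent $1+4/\{p(p+4)\}$, which tends to $1$ as $p$ grows.

The closest work is that of \citet{du2026}. They prove a fixed-horizon MSE of $\mathcal O(N^{-4/3})$ for scalar Metropolis--Hastings. They also observe that a product target reduces coordinatewise Array-RQMC to $p$ separate scalar problems, so that for additive tests the exponent $4/3$ holds in every dimension. They leave open what happens for dependent targets, and how the error depends on the dimension and on the horizon.

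We answer these questions for continuous auto-models \citep{besag1974} with bounded coordinates and weak interactions. The answer has two parts. First, a different coupling of the same chains has MSE $\mathcal O(N^{-2+\eps}L^{-1})$ at almost linear cost, with a constant that depends on neither the dimension nor the horizon (Theorem~\ref{thm:balanced}). Thus neither obstacle prevents the quasi-Monte Carlo rate. Second, the change of coupling is necessary. Under arbitrarily weak dependence, sorting against scrambled nets has exponent at most $1+C/p$ for every ordering, already after three sweeps (Theorem~\ref{thm:lower}). Uniformly in the dimension, its optimal variance reduction on a $d$-dimensional lattice is $\exp\{\Theta((\log N)^{1/(d+1)})\}$, and an explicit ordering attains this order (Theorem~\ref{thm:window}).

The upper bounds rest on a structural property of Metropolis dynamics. The effect of one update on all later averages is a rapidly convergent mixture of products. Each factor in these products depends on only two statistics of the state and has bounded variation in the proposal. Such products can be balanced almost perfectly. The lower bound uses rejections, which preserve the fine digits of many coordinates at once. No single ordering can respect all these digits.

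Several tools come from earlier work. The innovation decomposition is the one used by \citet{du2026}. The expansion around independent coordinates follows the cluster-expansion method \citep{malyshev1991}, and the truncation of products follows \citet{smolyak1963}. Balanced draws with prescribed probabilities are familiar from survey sampling \citep{deville2004}; ours use the self-balancing walk of \citet{alweiss2021}. \citet{bansal2025} apply subgaussian balancing of dyadic boxes to integration in fixed dimension. For finite spin systems, \citet{chen2026} estimate marginals at less than Monte Carlo cost with specially designed local samplers. Their methods do not concern continuous Metropolis chains.

Section~\ref{sec:background} describes the targets and recalls coordinatewise Array-RQMC. Section~\ref{sec:main} gives the balanced algorithm and the three theorems. Section~\ref{sec:discussion} discusses their scope. The appendices contain the proofs.

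\section{Background and coordinatewise Array-RQMC}
\label{sec:background}

\subsection{Notation}

The coordinates, also called sites, are the $p$ vertices of a graph of maximum degree at most $\Delta\ge1$. We write $\partial r$ for the set of neighbors of $r$ and $\dist$ for graph distance. Vectors are bold. When site $r$ is being updated, $\x^y$ is $\x$ with $x_r$ replaced by $y$.

For $g:[0,1]\to\mathbb R$, let $\TV(g)$ be the pointwise total variation and $\osc_Ig$ the oscillation on $I$. The norm $\|g\|_{\BV}=\sup|g|+\TV(g)$ is submultiplicative. Dyadic intervals are half-open, except those containing $1$. For a random variable, $\|Z\|_2=(\E Z^2)^{1/2}$. Constants $c,C$ may change from line to line. They never depend on $N$, $p$, the horizon, the initial state or the test.

\subsection{Targets and the MWG sampler}

The target $\Pi$ has density
\begin{equation}\label{eq:target}
 \pi(\x)\propto\exp\Big\{-\sum_r\psi_r(x_r)+\sum_{\text{edges }\{r,s\}}J_{rs}x_rx_s\Big\},
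 \qquad \x\in[0,1]^p .
\end{equation}

\begin{assumption}[Target and proposals]\label{ass:model}
There are constants $K\ge1$ and $0\le\beta\le1/\Delta$ with the following properties.
\begin{enumerate}
\item[(a)] $|J_{rs}|\le\beta$ for every edge.
\item[(b)] Each $\psi_r$ is continuously differentiable with $|\psi_r'|\le K$. For $|h|\le1$, the function $y\mapsto\psi_r(y)-hy$ has at most $K$ intervals of monotonicity.
\item[(c)] With $U$ uniform on $(0,1)$, the proposal at site $r$ is either the Gaussian random walk $Y=x_r+\sigma_r\Phi^{-1}(U)$, where $1/K\le\sigma_r\le K$, or the uniform proposal $Y=U$.
\end{enumerate}
\end{assumption}

Condition (b) holds for polynomials of bounded degree and coefficients. After rescaling, the class therefore includes Gaussian and double-well fields restricted to bounded intervals.

Let $q_r(\xi,y)$ be the proposal density from the current value $\xi$, and let $h_r(\x)=\sum_{s\in\partial r}J_{rs}x_s\in[-1,1]$ be the local field. The proposal is accepted with probability $a_r(x_r,h_r(\x),Y)$, where
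\[
 a_r(\xi,h,y)=\one\{0\le y\le1\}\,\big[1\wedge\exp\{\psi_r(\xi)-\psi_r(y)+h(y-\xi)\}\big].
\]
The new value of the coordinate thus has law $k_r(\xi,h,y)\dd y+\bar k_r(\xi,h)\delta_\xi(\mathrm dy)$, with
\[
 k_r(\xi,h,y)=q_r(\xi,y)a_r(\xi,h,y),\qquad \bar k_r(\xi,h)=1-\int_0^1k_r(\xi,h,y)\dd y .
\]
There is a $\gamma=\gamma(K)\in(0,1/2]$ such that $k_r\ge\gamma$ for $y\in[0,1]$. A sweep updates all sites in a fixed order. The chain starts from a deterministic $\x_0$, and $\X(j)$ is its state after sweep $j$.

\subsection{Array schemes and sorting}

Write $z=(r,j)$ for the update of site $r$ in sweep $j$. An \emph{array scheme} evolves $N$ labelled particles from $\x_0$. At update $z$, particle $i$ has current state $\X_i$ and receives a proposal $Y_i$ and an acceptance indicator $A_i$. We require that
\begin{equation}\label{eq:exact}
 \PP(A_i=1,\ Y_i\in\mathrm dy\mid\text{everything generated before }z)
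 =k_r(X_{i,r},h_r(\X_i),y)\dd y .
\end{equation}
Each particle is then an exact copy of the MWG chain. Coordinatewise Array-RQMC is the array scheme built from the following point sets, which are those of \citet{du2026}.

\begin{assumption}[Point sets]\label{ass:points}
Fix $b\ge2$ and $t\ge0$, and let $N=b^m$. Every update uses an independent nested uniform scramble of a $(t,m,3)$-net in base $b$. Each interval $[i/N,(i+1)/N)$ contains the first coordinate of exactly one point.
\end{assumption}

Before the scramble is drawn, an \emph{ordering rule} assigns the ranks $0,\ldots,N-1$ to the particles. The rule may use the target, the horizon and the whole history of the array. The point $(V,U,W)$ goes to the particle of rank $\lfloor NV\rfloor$. That particle generates its proposal from $U$ and accepts if $W$ is below the acceptance probability. The three coordinates are scrambled independently, so \eqref{eq:exact} holds. \citet{du2026} rank the particles by the coordinate being updated.

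We use two standard facts about these point sets. Every $b$-adic box of volume $b^t/N$ contains exactly $b^t$ points. Moreover, for $F\in L^2([0,1)^3)$,
\begin{equation}\label{eq:gain}
 \operatorname{Var}\Big(\sum_{\text{points}}F(V,U,W)\Big)\le\Gamma N\int F^2,
 \qquad \Gamma=b^t\Big(\frac{b+1}{b-1}\Big)^3;
\end{equation}
see \citet{owen1998}.

\section{Balanced arrays and dimension-free results}
\label{sec:main}

\subsection{The balanced array algorithm}
\label{sec:algorithm}

Here $N\ge2$ is arbitrary and $m=\lceil\log_2N\rceil$. The basic operation tosses $N$ coins with prescribed biases while keeping many linear statistics close to their means.

\begin{lemma}[Balanced draw]\label{lem:draw}
Let $\alpha_1,\ldots,\alpha_N\in[0,1]$. Let $\bm v_1,\ldots,\bm v_N$ have Euclidean norm at most one and at most $P$ nonzero entries each. In $\mathcal O(NPm)$ operations one can draw $Z_1,\ldots,Z_N\in\{0,1\}$ such that $\E Z_i=\alpha_i$ and, for every vector $\bm\theta$,
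\[
 \Big\|\sum_i(Z_i-\alpha_i)\langle\bm\theta,\bm v_i\rangle\Big\|_2\le Cm\|\bm\theta\| .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:draw}.
\end{proof}

The vectors $\bm v_i$ will record membership in a family of partitions of the particles. For a pair $e=(w,\mathcal N)$ with $\mathcal N\subseteq\partial w$, said to be \emph{based at} $w$, define
\begin{equation}\label{eq:statistic}
 \bm S_e(\x)=\Big(x_w,\ \tfrac12+\tfrac12\sum_{v\in\mathcal N}J_{wv}x_v\Big)\in[0,1]^2 .
\end{equation}
When the particles are ranked from $0$ to $N-1$ by a real quantity, with ties broken by label, the \emph{rank blocks of level} $l\in\{0,\ldots,m\}$ are the sets on which $\lfloor2^{l-m}\,\mathrm{rank}\rfloor$ is constant.

Fix an integer $M$. A \emph{pattern} of size $M$ at site $r$ consists of
\begin{itemize}
\item a connected set $\mathcal C\ni r$ of at most $M$ sites;
\item integers $l_e\ge0$, one for each pair $e$ based in $\mathcal C$, with $\sum_el_e\le2m$;
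\item a site $s\in\mathcal C$ and two levels $l',l''\in\{0,\ldots,m\}$.
\end{itemize}
In each draw the particles also carry a class and a real tag, specified below. Two particles lie in the same \emph{cell} of a pattern if they agree in all of the following: the class, the dyadic square of side $2^{-l_e}$ containing $\bm S_e$ for every $e$, the level-$l'$ rank block of coordinate $s$, and the level-$l''$ rank block of the tag. Let $P$ be the number of patterns. We take $\bm v_i$ to be $P^{-1/2}$ times the indicator vector of the $P$ cells that contain particle $i$.

The \emph{balanced array} updates site $r$ as follows.
\begin{enumerate}
\item Decide which proposals lie in $[0,1]$ by a balanced draw with $\alpha_i=\int_0^1q_r(X_{i,r},y)\dd y$, a single class and tags $X_{i,r}$. The other particles reject, and have $\alpha_i=0$ and tag $0$ in all remaining draws.
\item Repeat $m$ times: decide by a balanced draw which half of its current dyadic interval contains $Y_i$. The bias is the conditional proposal probability of the right half, the class is the current interval, and the tag is $X_{i,r}$.
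\item Draw the $Y_i$ independently from the proposal laws conditioned on their final intervals.
\item Evaluate $\alpha_i=a_r(X_{i,r},h_r(\X_i),Y_i)$. Obtain the $A_i$ by a balanced draw with a single class and tags $Y_i$.
\end{enumerate}
Every coin has the correct bias given all earlier draws, so \eqref{eq:exact} holds. The algorithm does not use the test function or the horizon, and $\psi_r$ enters only in step 4.

\subsection{Finite-horizon target and stationary bias}

Let $0\le T_0<T$ and $L=T-T_0$. We consider additive marginal tests
\[
 f(\x)=\sum_rf_r(x_r),\qquad \mathcal V(f)^2:=\sum_r\TV(f_r)^2<\infty .
\]
For any array scheme, define
\[
 \widehat\mu_{N,T}(f)=\frac1{NL}\sum_{j=T_0+1}^T\sum_{i=1}^Nf(\X_i(j)),\qquad
 \mu_T(f)=\frac1L\sum_{j=T_0+1}^T\E f(\X(j)).
\]
By \eqref{eq:exact} the estimator is unbiased for $\mu_T(f)$. Its sampling error is
\[
 \MSE(f)=\E\big[(\widehat\mu_{N,T}(f)-\mu_T(f))^2\big].
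\]

The bias $\mu_T(f)-\Pi(f)$ is the same as for independent chains. Two updates of site $r$, from $\x$ and $\x'$, can be coupled so that they disagree with probability at most $(1-\gamma)\one\{x_r\ne x_r'\}+\beta\sum_{s\in\partial r}\one\{x_s\ne x_s'\}$. If $\Delta\beta\le\gamma/2$, the absolute bias is therefore at most $(1-\gamma/2)^{T_0}\sum_r\TV(f_r)$. A logarithmic burn-in makes it smaller than the errors below.

\subsection{The dimension-free theorem}

Arithmetic operations, uniform draws and evaluations of $\Phi$ and $\Phi^{-1}$ have unit cost.

\begin{theorem}[Balanced arrays]\label{thm:balanced}
Fix $\Delta$, $K$ and $\eps\in(0,1)$. There are $\beta_0>0$, $C<\infty$ and a sequence of pattern sizes $M=M(N)$, all depending only on $\Delta,K,\eps$, such that the following holds. Under Assumption~\ref{ass:model} with $\beta\le\beta_0$, the balanced array satisfies
\begin{equation}\label{eq:balanced}
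 \MSE(f)\le C\,\mathcal V(f)^2\,N^{-2+\eps}L^{-1}
\end{equation}
for all $p$, all $N\ge2$, all $0\le T_0<T$, all scan orders and initial states, and all additive marginal tests $f$. Each coordinate update evaluates at most $N$ acceptance probabilities and uses at most $CN^{1+\eps}$ other operations.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:common} and~\ref{app:balanced}.
\end{proof}

Product targets are covered for every $\eps$, so on bounded intervals \eqref{eq:balanced} improves the exponent $4/3$ even when $p=1$. For the spatial average $f(\x)=p^{-1}\sum_rx_r$ the bound is $CN^{-2+\eps}(pL)^{-1}$.

\begin{remark}[Optimality of the exponent]
No array scheme satisfies \eqref{eq:balanced} with an exponent above $2$. Take $L=1$. A coordinate of $\X(T)$ has at most one atom and an absolutely continuous part with density at least $\gamma$. For large $N$, some interval thus has probability $1/(2N)$. The number of particles in it is an integer with mean $1/2$, so the indicator of the interval has MSE at least $1/(4N^2)$.
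\end{remark}

\subsection{The sharp rate for sorting}

Now let the sites form a finite set $\Lambda\subset\mathbb Z^d$ with nearest-neighbor edges. Let $R$ be the largest integer $R\ge0$ with $4^{R(2R+1)^d}\le\sqrt N$, so that $R$ is of order $(\log N)^{1/(d+1)}$. To update site $r$, give each particle a key with two entries for every site $w$ with $\dist(w,r)\le R$. The first is the dyadic interval of length $2^{-R}$ containing its coordinate $w$. The second is $\lfloor2^R\,\mathrm{rank}_w/N\rfloor$, where $\mathrm{rank}_w$ is its rank by that coordinate. The \emph{window ordering} sorts these keys lexicographically.

\begin{theorem}[Upper bound for sorting]\label{thm:window}
There is a $\beta_1=\beta_1(d,K)>0$ such that, under Assumptions~\ref{ass:model} and~\ref{ass:points} with $\beta\le\beta_1$, Array-RQMC with the window ordering satisfies
\[
 \MSE(f)\le\frac{C\,\mathcal V(f)^2}{NL}\exp\big\{-c(\log N)^{1/(d+1)}\big\}.
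\]
The constants $c,C>0$ depend only on $d,K,b,t$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:window}.
\end{proof}

For the lower bound we use the target
\begin{equation}\label{eq:example}
 \pi(\x)\propto\exp\Big\{-\sum_rx_r+\beta\sum_{\text{edges }\{r,s\}}x_rx_s\Big\},\qquad 0<\beta\le\frac1{6d},
\end{equation}
with uniform proposals, the lexicographic scan and $\x_0=(1/2,\ldots,1/2)$. This sampler satisfies Assumption~\ref{ass:model} with $K=1$.

\begin{theorem}[Lower bound for every ordering]\label{thm:lower}
For the sampler \eqref{eq:example} there is a $C=C(b,t,d,\beta)$ with the following property. Let $n\ge1$, $\Lambda\supseteq\{0,\ldots,n\}^d$, $T\ge3$ and $0\le T_0<T$, and let the point sets satisfy Assumption~\ref{ass:points} with $N\ge b^{2t+1}$. For every ordering rule there are a site $s$ and an interval $I$ such that
\[
 \MSE\big(\one\{x_s\in I\}\big)\ge e^{-Cn}\,N^{-1-C/n^d}\,L^{-1}.
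\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Take $\Lambda=\{0,\ldots,n\}^d$ and fix $n$ and $T$. A bound $\MSE(f)\le C_{p,T}\mathcal V(f)^2N^{-1-\alpha}$ then forces $\alpha\le C/p$. The dimension-independent exponent for product targets therefore survives no positive $\beta$ in \eqref{eq:example}. Letting $n$ grow with $N$ shows that Theorem~\ref{thm:window} is sharp.

\begin{corollary}[Optimal gain from sorting]
Consider the sampler \eqref{eq:example} with $\beta\le\beta_1(d,1)$ and $T\ge3$. Let $n=\lceil(\log N)^{1/(d+1)}\rceil$ and $\Lambda\supseteq\{0,\ldots,n\}^d$. Under Assumption~\ref{ass:points}, as $N\to\infty$,
\[
 \inf_{\text{ordering rules}}\ \sup_{\mathcal V(f)\le1}\MSE(f)=\frac1{NL}\exp\big\{-\Theta\big((\log N)^{1/(d+1)}\big)\big\},
\]
uniformly in $\Lambda$, $T_0$ and $T$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:window} and~\ref{thm:lower}, using $(\log N)/n^d\le n$ and $\TV(\one_I)\le2$.
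\end{proof}

If also $\beta\le\beta_0$, the balanced array has error $\mathcal O(N^{-2+\eps}L^{-1})$ for the same sampler and the same tests.

\section{Discussion and conclusions}
\label{sec:discussion}

For weakly dependent fields, exact Metropolis chains can be coupled to reach almost the quasi-Monte Carlo rate, uniformly in the dimension and the horizon. Sorting against a scrambled net gains less than any power of $N$. Scrambling randomizes the assignment of inputs among nearby ranks, so it works well only when nearby particles agree in every influential coordinate. A balanced draw needs only that errors cancel within each cell, and it arranges this for many partitions at once.

The results have several limits. The threshold $\beta_0$ decreases with $\eps$, and we have not tried to make it or the constants practical. No numerical experiments are reported. Boundedness of the coordinates gives uniform minorization, so random walks on the whole line are not covered. Bilinearity makes the statistics \eqref{eq:statistic} two-dimensional, which is what produces the exponent $2$. Theorem~\ref{thm:lower} concerns one run used for all marginal tests. It does not exclude an ordering tailored to a single test, or point sets outside Assumption~\ref{ass:points}. It remains open whether \eqref{eq:balanced} can be achieved at almost linear cost for all interactions that satisfy Dobrushin's condition.

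\appendix

\section{Expansion of the propagated tests}
\label{app:common}

In this appendix constants depend only on $\Delta$ and $K$.

\subsection{Innovation decomposition}

For an update $z=(r,j)$ and a bounded function $g(\x,y)$, set to zero for $y\notin[0,1]$, put
\[
 \mathcal E_z(g)=\sum_{i=1}^N\Big\{A_i\,g(\X_i,Y_i)-\int_0^1k_r(X_{i,r},h_r(\X_i),y)\,g(\X_i,y)\dd y\Big\}.
\]
Write $\nabla G(\x,y)=G(\x^y)-G(\x)$, and define
\[
 G_z(\x)=\sum_{\tau=\max\{j,T_0+1\}}^T\E[f(\X(\tau))\mid\text{the state just after $z$ is }\x].
\]
Consider the conditional expectations of $NL\,\widehat\mu_{N,T}(f)$ given the history up to each update. By \eqref{eq:exact}, their increment at $z$ is the centered sum of the values of $G_z$ at the updated particles. That value is $G_z(\X_i)+A_i\nabla G_z(\X_i,Y_i)$ for particle $i$, so the increment is $\mathcal E_z(\nabla G_z)$. Martingale increments are orthogonal, and hence
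\begin{equation}\label{eq:innovation}
 \MSE(f)=\frac1{N^2L^2}\sum_z\|\mathcal E_z(\nabla G_z)\|_2^2 .
\end{equation}

\subsection{Elementary factors}

Call $\varphi(\x,y)$ an \emph{elementary factor based at $w$} if, for some pair $e$ based at $w$ and all $\x,\x'$,
\[
 \|\varphi(\x,\cdot)\|_{\BV}\le1,\qquad
 \|\varphi(\x,\cdot)-\varphi(\x',\cdot)\|_{\BV}\le\|\bm S_e(\x)-\bm S_e(\x')\|_\infty .
\]
A \emph{monomial of size $M$ at $r$} is a function
\begin{equation}\label{eq:monomial}
 g(\x,y)=\chi(x_s)\prod_{a=1}^M\varphi_a(\x,y),\qquad\|\chi\|_{\BV}\le1,
\end{equation}
with elementary factors $\varphi_a$, such that $r$, $s$ and all base sites lie in one connected set of at most $M$ sites. Constants in $[-1,1]$ are elementary factors, so the size can always be increased. An \emph{average} of monomials is an integral of monomials against a probability measure.

\begin{lemma}[Metropolis coefficients]\label{lem:factors}
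The function $a_r(x_r,h_r(\x),y)$ is $C$ times an elementary factor based at $r$. Next, fix a site $w$ and $y'\in[0,1]$, and consider
\[
 k_w(x_w,h_w(\x),y')-k_w(x_w,0,y'),\qquad \bar k_w(x_w,h_w(\x))-\bar k_w(x_w,0).
\]
Replace any set of coordinates by constants in $[0,1]$, and possibly replace $x_r$ by $y$. The resulting functions are bounded by $C\beta$, and each is $C$ times an elementary factor based at $w$.
\end{lemma}

\begin{proof}
Let $u,\tilde u$ be continuously differentiable functions on $[0,1]$ with derivatives bounded by $K+1$ and at most $K$ intervals of monotonicity each. We claim that
\begin{equation}\label{eq:kink}
 \|(1\wedge e^{u})-(1\wedge e^{\tilde u})\|_{\BV}\le C\delta,\qquad\delta:=\sup|u-\tilde u|+\sup|u'-\tilde u'| .
\end{equation}
The supremum of the difference is at most $\delta$. Cut $[0,1]$ into at most $4K$ intervals on which both $u$ and $\tilde u$ are monotone and do not change sign. Where both are nonnegative, the difference vanishes. Where both are nonpositive, its derivative is at most $C\delta$ in absolute value. Where the signs differ, it is monotone and bounded by $\delta$. Adding the variations proves \eqref{eq:kink}.

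The variable $y$ can enter an acceptance probability in three ways:
\[
 a_r(\xi,h,y),\qquad a_r(y,h,y'),\qquad a_w(\xi,h+J_{wr}y,y').
\]
Here $\xi$ is a constant or the coordinate at the base site, and $h$ is a constant plus a partial local field. Thus $(\xi,h)$ is a Lipschitz function of a single $\bm S_e(\x)$. In the first two cases the exponent is $\pm(\psi_r(y)-hy)$ plus a constant, and in the third it is affine in $y$. In each case the exponent and its $y$-derivative are Lipschitz in $(\xi,h)$, so \eqref{eq:kink} gives the required bound. If $y$ does not enter, the Lipschitz continuity of $a_w$ suffices.

The proposal density $q_w(\cdot,y')$ is bounded and Lipschitz, and it depends either on $\xi$ or on $y$. Multiplying by it preserves the bounds, as does integrating over $y'$. The terms with field $0$ are covered by the same pair $e$. Finally, $a_w$ is $1$-Lipschitz in $h$ and $|h_w|\le\Delta\beta$, which gives the bound $C\beta$.
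\end{proof}

\subsection{The expansion}

Put $M_n=(\Delta+2)(n+1)$.

\begin{lemma}[Monomial expansion]\label{lem:expansion}
There are $C_0\ge1$ and $\rho\in(0,1)$ with the following property. Let $z=(r,j)$, $\tau\ge j$ and $\|\chi\|_{\BV}\le1$, and let $G(\x)$ be the expectation of $\chi(X_s(\tau))$ given that the state just after $z$ is $\x$. Then
\[
 \nabla G=\rho^{\tau-j}\sum_{n\ge\dist(r,s)}C_0^{n+1}g_n,
\]
where the sum is finite, $|g_n|\le\beta^n$, and $g_n$ is an average of monomials of size $M_n$ at $r$.
\end{lemma}

\begin{proof}
\textbf{Free kernels.} Let $\mathsf P_w$ be the scalar kernel at site $w$ with field $0$. Let $\Pi_w$ be its invariant law, with density $\pi_w\propto e^{-\psi_w}$. Write $\bar k=\bar k_w(\xi,0)\le1-\gamma$ and $\nu_\xi=k_w(\xi,0,\cdot)-(1-\bar k)\pi_w$. Decomposing according to the first acceptance gives
\[
 \mathsf P_w^\ell(\xi,\cdot)-\Pi_w=\bar k^\ell(\delta_\xi-\Pi_w)+\sum_{i=0}^{\ell-1}\bar k^i\,\nu_\xi\mathsf P_w^{\ell-1-i}.
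\]
Let $\nu$ be a bounded signed density with integral zero. Since $\gamma\le k_w\le C$,
\[
 \|\nu\mathsf P_w\|_{L^1}\le(1-\gamma)\|\nu\|_{L^1},\qquad
 \|\nu\mathsf P_w\|_\infty\le(1-\gamma)\|\nu\|_\infty+C\|\nu\|_{L^1}.
\]
Hence $\|\nu\mathsf P_w^i\|_\infty\le C(1+i)(1-\gamma)^i\|\nu\|_\infty$. Apply this to $\nu_\xi$ and to $\nu_\xi-\nu_{\xi'}$, and choose $\rho<1$ with $\rho^2>1-\gamma$. It follows that $\mathsf P_w^\ell(\xi,\cdot)-\Pi_w$ consists of an atom at $\xi$ and a density, whose sizes and Lipschitz constants in $\xi$ are at most $C\rho^{2\ell}$. The same holds for $\mathsf P_w^\ell$ with bound $C$.

\textbf{Marked updates.} Write the kernel of every update between $z$ and the end of sweep $\tau$ as the free kernel plus a correction. The correction has total mass zero, and its density and atom are the two functions in Lemma~\ref{lem:factors}. Multiplying out gives $G=\sum_QG_Q$, where $Q$ is the set of \emph{marked} updates, at which the correction is used.

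Say that a marked update at $w$ \emph{reads} $w$ and its neighbors just before it acts, and that the test reads $s$ at the end. A free update at $w$ commutes with all operations at other sites that do not read $w$. We may therefore collect the free updates at $w$ into one power $\mathsf P_w^\ell$ before each reading of $w$. We call this power a \emph{stretch}. Free updates after the last reading integrate to one.

If the output of a marked update is never read, then $G_Q=0$, because the correction has mass zero. If $r$ is never read, then $\nabla G_Q=0$. In all other cases, define the \emph{parent} of each element of $Q\cup\{z\}$ to be the marked update, or the test, that next reads its site. This gives a tree rooted at the test, with $n+1$ edges if $|Q|=n$. The sites that are read form a connected set of at most $M_n$ sites containing $r$ and $s$. Following parents from $z$ shows that $\dist(r,s)\le n$.

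Each edge of the tree carries a stretch $\mathsf P_w^\ell$, which can be replaced by $\mathsf P_w^\ell-\Pi_w$ without changing $\nabla G_Q$. Indeed, the term containing $\Pi_w$ discards the value at the start of the stretch. After a marked update it vanishes, since the correction has mass zero. After $z$ it is independent of $x_r$, so $\nabla$ removes it.

\textbf{Product form.} The modified $G_Q$ involves $n$ corrections and at most $(\Delta+1)n+1$ stretches. In each of these kernels choose either the atom or the density, and fix all the integration variables, which range over $[0,1]$. At every stage, the value of a site $w$ is now either its initial value $x_w$ or a fixed constant.

The integrand is thus a product of three kinds of factors. The test contributes $\chi(x_s)$ or a constant. Each stretch contributes a constant or a Lipschitz function of one $x_w$. Each correction contributes a function covered by Lemma~\ref{lem:factors}. After $x_r$ is replaced by $y$, a function of $x_r$ alone becomes a function of $y$ of bounded variation, which is again a multiple of an elementary factor. Therefore
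\[
 \nabla G_Q=C^{n+1}\Big(\prod_{\text{edges}}\rho^{2\ell}\Big)g_Q,
\]
where $g_Q$ is an average of monomials of size $M_n$. Each correction is bounded by $C\beta$, so increasing $C$ also ensures that $|g_Q|\le\beta^n$.

\textbf{Summation.} Along an edge with stretch length $\ell$, the sweep index increases by at most $\ell+1$. Hence $\tau-j\le n+1+\sum_{\text{edges}}\ell$. Given its parent, a vertex is determined by $\ell$ and one of at most $\Delta+1$ sites. There are at most $4^{n+1}$ rooted plane trees with $n+1$ edges. Summing over the contributing sets $Q$ of size $n$ therefore gives
\[
 \sum_Q\prod_{\text{edges}}\rho^{2\ell}
 \le\rho^{\tau-j-n-1}\sum_Q\prod_{\text{edges}}\rho^{\ell}
 \le\rho^{\tau-j}\Big\{\frac{4(\Delta+1)}{\rho(1-\rho)}\Big\}^{n+1}.
\]
This proves the lemma.
\end{proof}

\subsection{From one update to the time average}

\begin{lemma}[Transfer]\label{lem:transfer}
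Let $C_1=C_0(\Delta+1)$. Suppose that an array scheme satisfies $\|\mathcal E_z(g)\|_2\le\lambda_n$ for every $z=(r,j)$ and every average $g$ of monomials of size $M_n$ at $r$ with $|g|\le\beta^n$. Then
\[
 \MSE(f)\le\frac{C\,\mathcal V(f)^2}{N^2L}\Big(\sum_{n\ge0}C_1^n\lambda_n\Big)^2 .
\]
\end{lemma}

\begin{proof}
After subtracting constants, $\|f_s\|_{\BV}\le2\TV(f_s)$. Lemma~\ref{lem:expansion} gives
\[
 \|\mathcal E_z(\nabla G_z)\|_2\le2H_j\sum_nC_0^{n+1}\lambda_n\sum_{s:\,\dist(r,s)\le n}\TV(f_s),
 \qquad H_j=\sum_{\tau=\max\{j,T_0+1\}}^T\rho^{\tau-j}.
\]
The symmetric matrix $(\one\{\dist(r,s)\le n\})_{r,s}$ has row sums, and hence operator norm, at most $(\Delta+1)^n$. Also $H_j\le1/(1-\rho)$ and $\sum_jH_j\le L/(1-\rho)$, so $\sum_jH_j^2\le L/(1-\rho)^2$. Take the Euclidean norm over $r$ and substitute in \eqref{eq:innovation}.
\end{proof}

\section{Proof of Theorem~\ref{thm:balanced}}
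\label{app:balanced}

\subsection{Balanced draws}
\label{app:draw}

\begin{proof}[Proof of Lemma~\ref{lem:draw}]
We first choose signs for vectors $\bm u_1,\ldots,\bm u_N$ of norm at most one. The walk is that of \citet{alweiss2021}, and the moment argument follows \citet{dwivedi2024}.

Put $\kappa=4m$ and $\bm w_0=0$. At step $i$ let $\omega_i=\langle\bm w_{i-1},\bm u_i\rangle/\kappa$. If $|\omega_i|\le1$, draw $\varsigma_i\in\{-1,1\}$ with mean $-\omega_i$. Otherwise set $\varsigma_i=-\omega_i$ and record a failure. Put $\bm w_i=\bm w_{i-1}+\varsigma_i\bm u_i$. With $\bm\theta'=\bm\theta-\langle\bm\theta,\bm u_i\rangle\bm u_i/\kappa$, Hoeffding's lemma gives
\[
 \E e^{\langle\bm\theta,\bm w_i\rangle}\le e^{\langle\bm\theta,\bm u_i\rangle^2/2}\,\E e^{\langle\bm\theta',\bm w_{i-1}\rangle}.
\]
Since $\kappa\|\bm\theta'\|^2+\langle\bm\theta,\bm u_i\rangle^2\le\kappa\|\bm\theta\|^2$, induction yields $\E e^{\langle\bm\theta,\bm w_i\rangle}\le e^{\kappa\|\bm\theta\|^2/2}$. A failure thus occurs with probability at most $2Ne^{-\kappa/2}\le2/N$. If one occurs, replace all the $\varsigma_i$ by independent fair signs. The procedure is symmetric under a global change of sign, so every final sign is fair. Moreover,
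\[
 \E\Big\langle\bm\theta,\sum_i\varsigma_i\bm u_i\Big\rangle^2\le(4m+2)\|\bm\theta\|^2 .
\]

Now perform $m$ rounds. In each round, choose signs for $\bm u_i=\min\{\alpha_i,1-\alpha_i\}\bm v_i$ and replace $\alpha_i$ by $\alpha_i+\varsigma_i\min\{\alpha_i,1-\alpha_i\}$. Each $\alpha_i$ is a martingale in $[0,1]$, and in each round it is absorbed in $\{0,1\}$ with probability at least $1/2$. Finally, draw the $Z_i$ independently with the resulting biases. This last step contributes variance at most $N2^{-m}\|\bm\theta\|^2\le\|\bm\theta\|^2$. The total variance is at most $\{m(4m+2)+1\}\|\bm\theta\|^2$, and each round takes $\mathcal O(NP)$ operations.
\end{proof}

\subsection{The error of one update}

Fix $\eta\in(0,1)$, and let $C_\eta$ denote constants depending on $\eta,\Delta,K$. The number of vectors of $M'$ nonnegative integers with sum at most $2m$ is at most
\begin{equation}\label{eq:count}
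 2^{2\eta m}(1-2^{-\eta})^{-M'}\le C_\eta^{M'}N^{2\eta}.
\end{equation}
A connected set of at most $M$ sites containing $r$ is the range of a lazy walk of length $2M$ from $r$. There are thus at most $(\Delta+1)^{2M}$ such sets, and at most $2^\Delta M$ pairs are based in each. Consequently
\begin{equation}\label{eq:patterns}
 P\le C_\eta^MN^{3\eta}.
\end{equation}

\begin{lemma}\label{lem:oneupdate}
With patterns of size $M$, every monomial $g$ of size $M-1$ at $r$ satisfies $\|\mathcal E_z(g)\|_2\le C_\eta^MN^{4\eta}$.
\end{lemma}

\begin{proof}
We use two observations. First, suppose that before a draw each cell of one pattern is given a coefficient, and let $c_i$ be the coefficient of the cell containing particle $i$. By Lemma~\ref{lem:draw}, conditionally on the past,
\begin{equation}\label{eq:cell}
 \Big\|\sum_i(Z_i-\alpha_i)c_i\Big\|_2\le Cm\sqrt P\,\Big(\sum_{\text{cells}}\text{coefficient}^2\Big)^{1/2}.
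\end{equation}
Second, rank the particles by numbers $y_i\in[0,1]$, and let $\mathcal B_l(i)$ be the level-$l$ block of $i$. Every function $\zeta$ of bounded variation satisfies
\begin{equation}\label{eq:rank}
 \zeta(y_i)=\sum_{l=0}^m\theta_{l,\mathcal B_l(i)},\qquad\sum_{\mathcal B}|\theta_{l,\mathcal B}|\le\|\zeta\|_{\BV}\quad\text{for each }l .
\end{equation}
To see this, let $\theta_{l,\mathcal B}$ be the value of $\zeta$ at the first particle of $\mathcal B$, minus its value at the first particle of the parent block when $l\ge1$.

Write $\mathcal E_z(g)=\mathcal E'(g)+\mathcal E''(a_rg)$, where
\begin{align*}
 \mathcal E'(g)&=\sum_i\{A_i-a_r(X_{i,r},h_r(\X_i),Y_i)\}\,g(\X_i,Y_i),\\
 \mathcal E''(g)&=\sum_i\Big\{g(\X_i,Y_i)-\int_0^1q_r(X_{i,r},y)g(\X_i,y)\dd y\Big\}.
\end{align*}
By Lemma~\ref{lem:factors}, $a_rg$ is $C$ times a monomial of size $M$. It is therefore enough to bound both functionals for a monomial \eqref{eq:monomial} of size $M$.

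\textbf{Dyadic expansion.} For each factor $\varphi_a$, with pair $e$, choose a representative state for every dyadic square that meets the range of $\bm S_e$. Telescoping along the representatives of the squares containing $\bm S_e(\x)$ gives $\varphi_a=\sum_{l\ge0}\varphi_{a,l}$. Here $\varphi_{a,l}(\x,\cdot)$ depends only on the square of side $2^{-l}$ and has $\BV$ norm at most $2^{1-l}$.

Multiplying out gives $g=\sum_{\bm l}g_{\bm l}$, summed over $\bm l=(l_1,\ldots,l_M)$. With $|\bm l|=\sum_al_a$,
\[
 g_{\bm l}(\x,y)=\chi(x_s)\,\zeta_{c(\x)}(y),\qquad\|\zeta_c\|_{\BV}\le2^{M-|\bm l|}.
\]
The index $c(\x)$ lists the relevant squares and takes at most $4^{|\bm l|}$ values. Thus
\begin{equation}\label{eq:critical}
 \sum_c\|\zeta_c\|_{\BV}^2\le4^M\qquad\text{for every }\bm l .
\end{equation}
The terms with $|\bm l|>2m$ have total supremum at most $2^{M-m}\sum_{\bm l}2^{-|\bm l|/2}\le7^M/N$. They contribute at most $2\cdot7^M$ to either functional. Fix $\bm l$ with $|\bm l|\le2m$. For each pair $e$, let $l_e$ be the largest $l_a$ among the factors that use $e$, or zero if there are none. These levels are admissible in a pattern, and their squares determine $c(\x)$.

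\textbf{Acceptance error.} In $\mathcal E'(g_{\bm l})$, the centered coins of step 4 have weights $\chi(X_{i,s})\zeta_{c(\X_i)}(Y_i)$. Apply \eqref{eq:rank} to $\chi$, ranking by coordinate $s$, and to each $\zeta_c$, ranking by the tags. This splits the weights into $(m+1)^2$ terms, each constant on the cells of one pattern. By \eqref{eq:critical}, each term has coefficients of Euclidean norm at most $2^M$. Hence \eqref{eq:cell} gives $\|\mathcal E'(g_{\bm l})\|_2\le Cm^32^M\sqrt P$.

\textbf{Proposal error.} Let $\bar\zeta_{c,I}(\xi)$ be the mean of $\zeta_c$ under $q_r(\xi,\cdot)$ conditioned on $I$. We telescope $\mathcal E''(g_{\bm l})$ through steps 1--3. When the interval $I$ of particle $i$ is split into its left and right halves $I_0,I_1$, the particle contributes
\[
 (Z_i-\alpha_i)\,\chi(X_{i,s})\,(\bar\zeta_{c,I_1}-\bar\zeta_{c,I_0})(X_{i,r}),\qquad c=c(\X_i).
\]
The derivative of a conditional mean with respect to $\xi$ is the conditional covariance of $\zeta_c$ with $\partial_\xi\log q_r$, and the latter function is bounded on $[0,1]^2$. Summing over the dyadic intervals $I$ of one level gives
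\[
 \sum_I\|\bar\zeta_{c,I_1}-\bar\zeta_{c,I_0}\|_{\BV}\le C\sum_I\osc_I\zeta_c\le C\|\zeta_c\|_{\BV}.
\]
In step 1 the corresponding function is $\bar\zeta_{c,[0,1]}$, which obeys the same bound. In these draws the class is $I$ and the tag is $X_{i,r}$. So \eqref{eq:rank}, \eqref{eq:critical} and \eqref{eq:cell} again bound each of the $m+1$ draws by $Cm^32^M\sqrt P$.

The draws in step 3 are conditionally independent. A given final interval $I$ has probability at most $C2^{-m}$ for each particle. This step therefore contributes variance at most
\[
 CN2^{-m}\max_c\sum_I(\osc_I\zeta_c)^2\le C4^M .
\]

Each $g_{\bm l}$ thus contributes at most $Cm^42^M\sqrt P$ in $L^2$. Summing over $|\bm l|\le2m$ with \eqref{eq:count} and \eqref{eq:patterns} proves the lemma.
\end{proof}

\subsection{Completion of the proof}

Take $\eta=\eps/10$, $n_0=\lfloor\eta'\log_2N\rfloor$ and $M=M_{n_0}+1$. Choose $\eta'\in(0,1)$ so small that $C_\eta^M\sum_{n\le n_0}C_1^n\le CN^\eta$ for all $N$, where $C_\eta$ is valid in both \eqref{eq:patterns} and Lemma~\ref{lem:oneupdate}. Define $\beta_0$ by $(C_1\beta_0)^{\eta'}=1/2$.

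By Lemma~\ref{lem:oneupdate} and Minkowski's inequality, Lemma~\ref{lem:transfer} applies with $\lambda_n=C_\eta^MN^{4\eta}$ for $n\le n_0$. For $n>n_0$ we use the trivial bound $\lambda_n=2N\beta^n$. Then
\[
 \sum_nC_1^n\lambda_n\le CN^{5\eta}+4N(C_1\beta_0)^{n_0+1}\le CN^{\eps/2},
\]
which gives \eqref{eq:balanced}.

An update consists of $m+2$ balanced draws and one independent draw. Listing the patterns, and identifying their occupied cells by sorting, takes $NP$ times a fixed power of $m$ operations, as do the draws. Since $P\le CN^{4\eta}$, the total is at most $CN^{1+\eps}$. \qed

\section{Proof of Theorem~\ref{thm:window}}
\label{app:window}

Take $\Delta=2d$ and $\beta_1=1/(2C_1)$, and condition on the array before $z=(r,j)$. For a point $(V,U,W)$, let $\x$ be the state of the particle of rank $\lfloor NV\rfloor$, and let $Y$ be its proposal. Then $\mathcal E_z(g)$ is the centered sum over the net of
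\[
 F(V,U,W)=\one\{W<a_r(x_r,h_r(\x),Y)\}\,g(\x,Y).
\]
By \eqref{eq:gain} we may always take $\lambda_n=\sqrt{\Gamma N}\beta^n$ in Lemma~\ref{lem:transfer}. This settles bounded $N$, so assume that $N$ is large.

Let $g$ be a monomial of size $M\le R$. It depends only on sites within distance $R$ of $r$. Partition the cube into $b$-adic boxes with sides $b^{t+2R}/N$, $b^{-R}$ and $b^{-R}$. The net integrates exactly every function that is constant on these boxes. Choose a box uniformly and two independent uniform points in it, and mark the quantities at the second point with primes. Subtracting the box averages in \eqref{eq:gain} and using $|F|\le1$ gives
\[
 \E\,\mathcal E_z(g)^2\le\Gamma N\,\E|F-F'| .
\]

There are at most $\sqrt N$ keys, and each occupies consecutive ranks. So $\x$ and $\x'$ have different keys with probability at most $b^{t+2R}/\sqrt N\le2^{-R}$. On the event that the keys agree, we have the following bounds.
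\begin{itemize}
\item Each elementary factor changes by at most $2^{-R}$ when $\x$ is replaced by $\x'$.
\item The values $x_s$ and $x_s'$ belong to the same rank group. Each group has probability at most $2^{1-R}$, and the oscillations of $\chi$ over the groups sum to at most one. The factor $\chi$ therefore contributes at most $2^{1-R}$ in expectation.
\item Outside an event of probability $C2^{-R/2}$, both $U$ and $U'$ are at least $2^{-R/2}$ from $\{0,1\}$. There the derivative of $\Phi^{-1}$ is at most $C2^{R/2}$, so $|Y-Y'|\le\upsilon:=C2^{-R/2}$. Given $\x$, the proposal $Y$ has bounded density. Hence the expected oscillation of $g(\x,\cdot)$ on $[Y-\upsilon,Y+\upsilon]$ is at most $C\upsilon$.
\end{itemize}
Together these give $\E|g(\x,Y)-g(\x',Y')|\le CM2^{-R/2}$. By Lemma~\ref{lem:factors}, the same bound holds for the acceptance probability. Since $|W-W'|\le b^{-R}$, we conclude that $\E|F-F'|\le CM2^{-R/2}$.

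We may therefore take $\lambda_n=C\sqrt{NM_n}\,2^{-R/4}$ whenever $M_n\le R$. Use this for $n\le n_0=\lfloor\eta R\rfloor$, where $\eta>0$ is so small that $M_{n_0}\le R$ and $\sum_{n\le n_0}C_1^nM_n\le C2^{R/8}$. Use $\lambda_n=\sqrt{\Gamma N}\beta^n$ for larger $n$. Then
\[
 \sum_nC_1^n\lambda_n\le C\sqrt N\,(2^{-R/8}+2^{-n_0})\le C\sqrt N\,e^{-cR},
\]
and Lemma~\ref{lem:transfer} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Constants now depend on $b,t,d,\beta$. Put $B=b^{2t+1}$, and fix an integer $l_0$ with $eBb^{-l_0}\le1/20$. Let $\mathcal S=\{1,\ldots,n\}^d$. Fix a sweep $j$ with $\max\{2,T_0\}\le j\le T-1$, and let $z$ be the update of the origin $0$ in that sweep. There are at least $L/3$ such sweeps. Two parameters $0<\delta\le\vartheta<1$ are chosen below, with $\delta$ a power of $b$. A \emph{bin} is a $b$-adic interval of length $\delta$.

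For \eqref{eq:example} the acceptance probability at site $w$ is
\[
 \exp\{-(1-h_w(\x))(y-x_w)_+\},\qquad 2/3\le1-h_w(\x)\le1 .
\]
A rejection therefore requires $W\ge1/e$. Summing over the time of the last acceptance shows that, from any initial state and at any time,
\begin{equation}\label{eq:density}
 \PP(\text{site $w$ has accepted and its value lies in }I)\le\sum_{i\ge0}|I|(1-1/e)^i=e|I| .
\end{equation}

\subsection{Influence through rejections}

\begin{lemma}\label{lem:influence}
Let $s\in\mathcal S$, let $I$ be a bin, and let $f=\one\{x_s\in I\}$. If $0\le u<u'\le1/4$ and $u'-u\ge b^{-l_0-B-1}$, then
\[
 \big|G_z(\x^u)-G_z(\x^{u'})-\one\{x_s\in I\}\,D\big|\le C\sqrt\delta
\]
for some $D=D(\x,u,u')\ge0$. If $x_s\le1-\vartheta$, then $D\ge D_*:=e^{-C_2n}\vartheta^4$. The constants $C$ and $C_2$ do not depend on $\delta$ or $\vartheta$.
\end{lemma}

\begin{proof}
After $z$, run a lower chain from $\x^u$ and an upper chain from $\x^{u'}$ with the same inputs. As for the scalar independence sampler \citep{corcoran2002}, this coupling is monotone. The acceptance probability increases with the state, so the upper chain accepts whenever the lower one does. If only the upper chain accepts, the proposal exceeds the lower value. In all cases the coordinatewise order is preserved.

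Split $f(\X(\tau))$ according to whether site $s$ has accepted since $z$. The part with no acceptance contributes $\one\{x_s\in I\}D$ to the difference. Here $D$ is the sum, over the sweeps $\tau$ that enter $G_z$, of the probability that by the end of sweep $\tau$ the upper chain has accepted at $s$ and the lower chain has not.

By \eqref{eq:density}, the other part contributes at most $e\delta$ for each $\tau$. It also contributes at most $2\rho_1^{\tau-j}$, where $\rho_1=1-1/e+1/3<1$. Indeed, an update leaves a disagreement with probability at most $1-1/e$ if there was one at that site, and at most $\beta$ per disagreeing neighbor otherwise. The largest disagreement probability therefore contracts by $\rho_1$ in each complete sweep. The probability that the lower chain has not yet accepted at $s$ is also at most $\rho_1^{\tau-j}$. Summing the smaller of the two bounds over $\tau$ gives at most $C\sqrt\delta$.

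It remains to bound $D$ below, for which we use the term $\tau=j+1$. Take a coordinatewise increasing lattice path from $0$ to $s$. It has at most $dn$ steps, and the scan visits its sites in order. Require the following events.
\begin{enumerate}
\item In the rest of sweep $j$, every interior site of the path has $U\le1/4$ and $W<1/e$. Both chains then move to a common value at most $1/4$ there.
\item In that sweep both chains reject at $s$. This happens if $U\ge(1+x_s)/2$ and $W\ge e^{-\vartheta/4}$, which has probability at least $c\vartheta^2$.
\item In sweep $j+1$ both chains reject at the origin. This happens if $U\ge1/2$ and $W\ge e^{-1/8}$.
\item In sweep $j+1$, every interior site has $U\ge1/2$, and only the upper chain accepts there.
\item In sweep $j+1$, site $s$ has $U\ge(1+x_s)/2$, and only the upper chain accepts there.
\end{enumerate}
In events 4 and 5, the two chains differ at the preceding site of the path by at least $u'-u$. By monotonicity their local fields differ by at least $\beta(u'-u)\ge c$. Their acceptance probabilities then differ by at least $c(U-\xi)$, where $\xi$ is the common current value. Each interior site thus succeeds with conditional probability at least $c$, and site $s$ with conditional probability at least $c\vartheta^2$. Multiplying the conditional probabilities gives $D\ge e^{-C_2n}\vartheta^4$.
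\end{proof}

\subsection{No ordering can group similar particles}

Split the ranks at $z$ into $N/B$ blocks of $B$ consecutive ranks. Call a block \emph{usable} if
\begin{enumerate}
\item[(i)] all its particles have $X_{i,0}\ge b^{-l_0}$;
\item[(ii)] for some $s\in\mathcal S$ and some bin $I$, between $1$ and $b^t$ of its particles have $X_{i,s}\in I$, and one of these has $X_{i,s}\le1-\vartheta$.
\end{enumerate}

\begin{lemma}\label{lem:usable}
There is a $c>0$ such that, if $\vartheta=cN^{-6B/n^d}$ and $\delta\le\vartheta$, the expected number of usable blocks is at least $N/(10B)$ for every ordering rule.
\end{lemma}

\begin{proof}
We first show that, at any update and conditionally on the past, $b^t+1$ given particles receive proposals in one bin with probability at most $b\delta$. Let $H>b^t$ be the size of the smallest $b$-adic block of ranks containing them. If $H\delta\le b^t$, the net property allows at most $b^t$ points of this block in a bin, so the event is impossible. Otherwise each bin contains exactly $H\delta$ points of the block. Two of the particles lie in different sub-blocks of size $H/b$. Condition on everything except the scrambling of $V$ inside the second sub-block. The second particle receives a uniformly chosen one of its $H/b$ points. It therefore shares the bin of the first with probability at most $b\delta$.

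Fix a set $\mathcal B$ of $B$ particle labels. Call $s\in\mathcal S$ \emph{bad} for $\mathcal B$ if, at its update in sweep $j-1$, one of the following occurs:
\begin{itemize}
\item a proposal of $\mathcal B$ exceeds $1-\vartheta$;
\item a proposal of $\mathcal B$ falls in a bin containing the current value at $s$ of a particle of $\mathcal B$;
\item more than $b^t$ proposals of $\mathcal B$ fall in one bin.
\end{itemize}
Given the past, $s$ is bad with probability at most $C\vartheta$. Multiply these conditional probabilities along the sweep, and take a union bound over $\mathcal B$ and over sets of sites. The probability that some $\mathcal B$ has at least $n^d/6$ bad sites is at most
\[
 N^B\,2^{n^d}(C\vartheta)^{n^d/6}\le1/20
\]
when $c$ is small enough.

Call a particle \emph{active} if in sweep $j-1$ it accepted at $n^d/6$ or more sites of $\mathcal S$. Its expected fraction of acceptances is at least $1/e$, so it is active with probability at least $1/e-1/6>1/5$. The expected number of blocks containing an active particle is therefore at least $N/(5B)$.

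Suppose that such a block has fewer than $n^d/6$ bad sites. Then its active particle accepted at a site $s$ that is not bad. This site is not updated again before $z$, so the bin containing the accepted proposal satisfies (ii). Finally, by \eqref{eq:density} and the choice of $\x_0$, the expected number of particles violating (i) is at most $eNb^{-l_0}\le N/(20B)$. The lemma follows from $1/5-1/20-1/20=1/10$.
\end{proof}

\subsection{The variance of a usable block}

Fix $\vartheta$ as in Lemma~\ref{lem:usable}, and condition on the past and the ordering at $z$. For a given test put
\[
 \phi_i(u)=a_0(X_{i,0},h_0(\X_i),u)\,\nabla G_z(\X_i,u),
\]
and let $U_i$ be the proposal of particle $i$. Averaging over the scramble of $W$ shows that the variance of $\mathcal E_z(\nabla G_z)$ is at least that of $\sum_i\phi_i(U_i)$.

Condition further on the scramble of $U$ and on the set of points assigned to each block. The remaining permutations of $V$ are independent between blocks, and each particle receives a uniformly chosen point of its block. Hence
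\begin{equation}\label{eq:blocks}
 \E\,\mathcal E_z(\nabla G_z)^2\ge\sum_{\text{blocks }\mathcal B}\E\,\Theta_{\mathcal B}^2,\qquad
 \Theta_{\mathcal B}=\sum_{i\in\mathcal B}(\phi_i-\bar\phi)(U_i),
\end{equation}
where $\bar\phi$ is the average of the functions $\phi_i$ over $\mathcal B$.

Let $\mathcal B$ be usable, and take the test $\one\{x_s\in I\}$ supplied by (ii). To bound $\E\,\Theta_{\mathcal B}^2$, condition on the whole scramble of $V$. The particles of $\mathcal B$ then have fixed unscrambled second coordinates. The longest common prefixes of pairs of these $B$ digit strings have at most $B-1$ distinct lengths. Choose $l\in\{l_0,\ldots,l_0+B\}$ different from all these lengths, and put $\kappa=b^{-l-1}$. Define
\[
 c_i=\frac1\kappa\int_0^\kappa\{\phi_i(u)-\phi_i(u+\kappa)\}\dd u,\qquad\bar c=\frac1B\sum_{i\in\mathcal B}c_i .
\]
By (i), every proposal in $[0,2\kappa)$ is accepted. Lemma~\ref{lem:influence} therefore gives $|c_i-D_i|\le C\sqrt\delta$ for numbers $D_i\ge0$. By (ii), at most $b^t$ of the $D_i$ are nonzero, and the largest is at least $D_*$.

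Let $\mathcal G$ be the set of particles in $\mathcal B$ whose strings share the first $l$ digits with that of a particle maximizing $D_i$. By the choice of $l$ they share $l+1$ digits. Since $Bb^{-l}\le1$, the net property gives $|\mathcal G|\le b^t$. Thus
\begin{equation}\label{eq:group}
 \sum_{i\in\mathcal G}(c_i-\bar c)\ge\Big(1-\frac{b^{2t}}B\Big)\max_iD_i-C\sqrt\delta\ge\frac{D_*}4 .
\end{equation}
For the last inequality we take $\delta$ to be the largest power of $b$ below a sufficiently small constant multiple of $D_*^2$. This choice also gives $\delta\le\vartheta$.

Let $\Theta'_{\mathcal B}$ be the value of $\Theta_{\mathcal B}$ after the intervals $[0,\kappa)$ and $[\kappa,2\kappa)$ are exchanged by translation. This exchange preserves the law of the scramble of $U$, so $\E(\Theta_{\mathcal B}-\Theta'_{\mathcal B})^2\le4\,\E\,\Theta_{\mathcal B}^2$. With probability $\kappa$ the proposals of $\mathcal G$ fall in $[0,\kappa)$. On that event each of them is uniform on $[0,\kappa)$, and no other proposal of $\mathcal B$ lies in $[0,b^{-l})$. The conditional mean of $\Theta_{\mathcal B}-\Theta'_{\mathcal B}$ on that event is therefore the left side of \eqref{eq:group}. It follows that
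\[
 \E\,\Theta_{\mathcal B}^2\ge\frac{b^{-l_0-B-1}}{64}\,D_*^2 .
\]

Now sum \eqref{eq:blocks} over all $n^d/\delta$ tests $\one\{x_s\in I\}$, with $s\in\mathcal S$ and $I$ a bin. Every usable block contributes at least $cD_*^2$. By Lemma~\ref{lem:usable}, the expected total is at least $cND_*^2$. Summing over the admissible sweeps in \eqref{eq:innovation} gives
\[
 \sum_{s,I}\MSE(\one\{x_s\in I\})\ge\frac{cD_*^2}{NL}.
\]
Since $\delta\ge cD_*^2$, one of these tests has MSE at least
\[
 \frac{cD_*^4}{n^dNL}\ge e^{-Cn}\,N^{-1-96B/n^d}\,L^{-1}.
\]
This proves Theorem~\ref{thm:lower}. \qed

\end{document}
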